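\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ham}{\mathrm{Ham}}

\begin{document}

\title{Exact and Approximate Descriptions of the Service Rate Region of Systematic Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the service rate region of the systematic $q$-ary Hamming code of redundancy $r\geq3$ and length $n$, with servers of unit capacity. For every $q$, we determine the maximum total service rate of every subset of data objects. This extends and corrects a theorem of Choudhary and Bhaintwal on binary codes. We then characterize the whole region by weighted inequalities, and list them explicitly for the binary $[15,11]$ code. The subset bounds alone describe the region only for the binary $[7,4]$ code. For fixed $q$ and growing $r$, they overestimate it by the factor $\alpha_q-\Theta(\log r/r)$, where $\alpha_q=(3q-2)/(2q-1)$. The constant $\alpha_q$ is also a threshold for all descriptions by linear inequalities in the request rates. For fixed $q$ and $\alpha$, the least number of inequalities that approximate the region within a factor $\alpha$ is polynomial in $n$ if $\alpha\geq\alpha_q$, is $n^{\Theta(\log n)}$ if $1<\alpha<\alpha_q$, and is $2^{\Theta(n)}$ if $\alpha=1$.
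\end{abstract}

\begin{IEEEkeywords}
Service rate region, Hamming codes, recovery sets, facets, polyhedral approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a coded storage system, a data object can be read from the server that holds it or reconstructed from a group of other servers. Reconstruction allows a popular object to be served faster than one server could manage, but it consumes capacity that other objects may need. The \emph{service rate region (SRR)} records this trade-off: it consists of the vectors of request rates that can be served together without overloading a server \cite{aktas}. A basic problem is to describe this region for a given code by inequalities in the request rates.

Kazemi et al. approached the problem through fractional matchings \cite{kazemiC} and through projective geometry \cite{kazemiG}, and Alfarano et al. \cite{alfarano} studied the region as a polytope. Detailed results are available for MDS codes \cite{aktas,lyMDS} and for Reed--Muller codes \cite{lyRM,yu}. For systematic binary Hamming codes, Ly and Soljanin \cite{lyD} showed that the largest rate of a single object is $3$.

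The closest earlier work is that of Choudhary and Bhaintwal \cite{CB}. They described the recovery sets of the systematic code $\Ham(r,q)$ and found the largest rate of a single object for every $q$. Their main results concern $q=2$. According to \cite[Theorem 6]{CB}, for $r>3$ the maximum total rate of a proper subset $I$ of at least two objects is $|I|$ if the corresponding parity-check columns sum to zero, and is $|I|+1$ otherwise. In \cite[Theorem 7]{CB}, such subset bounds are presented as a description of the SRR, although the conclusion of that paper lists a complete characterization as future work.

Later work has treated other codes by means of designs. Choudhary et al. \cite{CYB} studied the rates of single objects. Yadav et al. \cite{YCB} bounded the total rate of a subset $I$ in a systematic code of dual distance $d^\perp$ by $|I|+(n-|I|)/(d^\perp-1)$. They proved equality, under a restriction on $|I|$, when the minimum-weight dual codewords support an $(|I|+1)$-design. For Hamming codes with $r\geq 3$ these supports form only a $2$-design, so the criterion covers only single objects.

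This paper treats systematic $\Ham(r,q)$ with unit capacities, for all $q$ and all $r\geq3$. Put $\alpha_q=(3q-2)/(2q-1)$, so that $\alpha_2=4/3$. Our results are as follows.
\begin{enumerate}
\item We give a formula for the maximum of every nonnegatively weighted sum of rates in which the largest weight occurs at least twice (Theorem~\ref{thm:weighted}). In particular, a set $I$ of at least two objects has maximum total rate $|I|+1$ if one of its parity-check columns lies outside the span of the others, and $|I|$ otherwise. The bounds of \cite[Theorem 6]{CB} are therefore valid, but they are not always attained.
\item We characterize the SRR by a cone of weight vectors (Theorem~\ref{thm:exact}). For $\Ham(4,2)$ we reduce this to four explicit families of inequalities (Theorem~\ref{thm:small}).
\item The subset bounds, even with the best constants, describe the SRR only for $\Ham(3,2)$. Thus the description in \cite[Theorem 7]{CB} holds for $r=3$ and fails for every $r\geq4$. For fixed $q$, the subset bounds overestimate the region by the factor $\alpha_q-\Theta(\log r/r)$ (Theorem~\ref{thm:gap}).
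\item For fixed $q$ and every fixed $\alpha\geq1$, we determine, up to a constant in the exponent, the number of inequalities in the request rates needed to approximate the SRR within a factor $\alpha$ (Theorem~\ref{thm:count}). It is polynomial in $n$ exactly when $\alpha\geq\alpha_q$. The region itself has $2^{\Theta(n)}$ facets.
\end{enumerate}

Allocating requests is a multicommodity flow problem in a matroid, in the sense of Seymour \cite{seymour}. Theorem~\ref{thm:exact} is the form taken here by the classical metric condition for such flows \cite{iri,onaga,marcus}, and we claim no novelty for that duality. The other theorems depend on the geometry of Hamming codes.

Section~\ref{sec:pre} fixes the notation and puts allocations into a standard form. Section~\ref{sec:main} proves the results in the order given above. Section~\ref{sec:con} closes with some open questions.

\section{Preliminaries}\label{sec:pre}

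Throughout, $q$ is a prime power, $r\geq3$, $n=(q^r-1)/(q-1)$ and $k=n-r$. We write $[n]=\{1,\ldots,n\}$. Let $G=[I_k\mid M]$ be a systematic generator matrix of $\Ham(r,q)$, and let $v_1,\ldots,v_n$ be the columns of the parity-check matrix $H=[-M^\top\mid I_r]$. Every nonzero $v\in\F_q^r$ is a multiple of exactly one column $v_j$, and we call $j$ the \emph{node of $v$}. The nodes in $[k]$ are the \emph{information nodes}. The other $r$ nodes are the \emph{parity nodes}, and their columns in $H$ are the unit vectors.

For $a\in\R^n_{\geq0}$ and $S\subseteq[n]$, put $a(S)=\sum_{j\in S}a_j$ and $|a|=a([n])$. The indicator vector of $S$ is $\one_S$, unit vectors are written $e_i$, and $t^+=\max\{t,0\}$. We use the constants
\[
\theta=\frac{q-1}{q},\qquad \beta=\frac{\theta}{1+\theta}=\frac{q-1}{2q-1},\qquad \alpha_q=1+\beta=\frac{1+2\theta}{1+\theta}.
\]
Note that $\theta\geq1/2$ and $1/3\leq\beta<1/2$. In asymptotic statements, $q$ is fixed and $r\to\infty$.

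\subsection{Service Rate Region}

A set $R\subseteq[n]$ is a \emph{recovery set} for object $i\in[k]$ if the columns of $G$ indexed by $R$ have $e_i$ in their span. Let $\mathcal R_i$ be the family of inclusion-minimal recovery sets for $i$.

\begin{definition}[\cite{aktas}]
The service rate region $\Lambda=\Lambda(G)$ consists of the vectors $\lambda\in\R^k_{\geq0}$ that admit an allocation $\lambda_{iR}\geq0$, for $i\in[k]$ and $R\in\mathcal R_i$, with
\[
\sum_{R\in\mathcal R_i}\lambda_{iR}=\lambda_i\quad(i\in[k]),\qquad
\sum_{i\in[k]}\ \sum_{R\in\mathcal R_i:\,j\in R}\lambda_{iR}\leq1\quad(j\in[n]).
\]
\end{definition}

The region is a polytope that contains $[0,1]^k$, and $0\leq\lambda'\leq\lambda\in\Lambda$ implies $\lambda'\in\Lambda$. We always extend a demand vector to $\R^n$ by setting $\lambda_j=0$ at the parity nodes.

\subsection{Recovery sets of Hamming codes}

For a nonzero linear form $f$ on $\F_q^r$, call $A_f=\{j:f(v_j)\neq0\}$ a \emph{block}. There are $n$ blocks, and they are the supports of the nonzero dual codewords. Hence, if a node $j$ lies in a block $A$, then column $j$ of $G$ is a linear combination of the columns indexed by $A\setminus\{j\}$. Each node lies in $q^{r-1}$ blocks, and any other given node lies in a fraction $\theta$ of these.

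\begin{lemma}[{\cite[Theorems 1 and 2]{CB}}]\label{lem:rec}
The family $\mathcal R_i$ consists of $\{i\}$ and the sets $A\setminus\{i\}$, where $A$ is a block containing $i$. The maximum of $\lambda_i$ over $\Lambda$ is $1+1/\theta$, which is at most $3$.
\end{lemma}

\subsection{Waterfilling}

Given a demand vector $\lambda\geq0$, define its \emph{excess} $x$, its \emph{spare capacity} $c$ and its set $D$ of \emph{overloaded} nodes by
\[
x_j=(\lambda_j-1)^+,\qquad c_j=(1-\lambda_j)^+,\qquad D=\{j:\lambda_j>1\}.
\]
The next lemma says that each object may use its own server first. This is the waterfilling principle of \cite{aktas,lyMDS,CB}. We prove the precise form that we need.

\begin{lemma}\label{lem:water}
A demand vector $\lambda\geq0$ belongs to $\Lambda$ if and only if there are numbers $y_{i,A}\geq0$, indexed by the nodes $i\in D$ and the blocks $A$ with $A\cap D=\{i\}$, such that
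\begin{equation}\label{eq:water}
\sum_Ay_{i,A}=x_i\quad(i\in D),\qquad \sum_{(i,A):\,j\in A}y_{i,A}\leq c_j\quad(j\notin D).
\end{equation}
\end{lemma}

\begin{proof}
Given such numbers, assign the rate $\min\{\lambda_i,1\}$ to $\{i\}$ and the rate $y_{i,A}$ to $A\setminus\{i\}$. This is an allocation for $\lambda$.

Conversely, take an allocation that maximizes the total rate on singleton sets. Suppose that object $i$ sends less than $\min\{\lambda_i,1\}$ to $\{i\}$. It then uses a recovery set $R$ with $i\notin R$. Node $i$ must be saturated, since otherwise some rate could be moved from $R$ to $\{i\}$. So another object $j$ uses a recovery set $R'$ containing $i$, and $R'$ is not a singleton.

Move a small amount of the rate of $i$ from $R$ to $\{i\}$. Move the same amount of the rate of $j$ from $R'$ to a minimal recovery set inside $(R'\setminus\{i\})\cup R$. No load increases, while the total rate on singletons increases, a contradiction. Thus every object $i$ sends $\min\{\lambda_i,1\}$ to $\{i\}$. This saturates the nodes of $D$, and the rest of the allocation satisfies \eqref{eq:water}.
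\end{proof}

We also use Hoeffding's inequality \cite{hoeffding}: the mean of $m$ independent $[0,1]$-valued random variables exceeds its expectation by more than $\eta$ with probability at most $\exp(-2m\eta^2)$, and the same bound holds for the lower tail.

\section{Service Rate Region of Hamming Codes}\label{sec:main}

\subsection{Weighted sums of service rates}

For $a\in\R^n_{\geq0}$, define
\[
h(a)=\max_{\lambda\in\Lambda}a\cdot\lambda,\qquad
\Delta(a)=\max_{A}\ \max_{j\in A}\ \bigl(2a_j-a(A)\bigr)^+,
\]
where $A$ ranges over the blocks.

\begin{theorem}\label{thm:weighted}
Let $a\in\R^n_{\geq0}$.
\begin{enumerate}
\item We have $h(a)\leq|a|+\Delta(a)/\theta$.
\item If $a$ vanishes at the parity nodes and its largest entry occurs at least twice, then $h(a)=|a|+\Delta(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda\in\Lambda$, and take $y$ from Lemma~\ref{lem:water}. Then
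\begin{equation}\label{eq:gain}
a\cdot\lambda=|a|+a\cdot x-a\cdot c\leq|a|+\sum_{(i,A)}y_{i,A}\bigl(2a_i-a(A)\bigr).
\end{equation}
The numbers $y_{i,A}$ sum to $|x|$. If $|D|\leq1$, then $|x|\leq1/\theta$ by Lemma~\ref{lem:rec}.

Suppose that $|D|\geq2$, and put $v=\sum_{i\in D}v_i$. Whenever $A_f\cap D=\{i\}$, we have $f(v)=f(v_i)\neq0$. Such a block exists for every $i\in D$. Hence $v\neq0$, and the node $s$ of $v$ lies in all these blocks. No node of $D$ has this property, so $s\notin D$ and $|x|\leq c_s\leq1$. The first assertion follows.

For the upper bound in the second assertion, only the case $D=\{i\}$ remains. Choose $j\neq i$ with $a_j\geq a_i$. A block $A\ni i$ with $2a_i>a(A)$ cannot contain $j$, so it contains the node of $v_i+v_j$, which is not $i$. The rates $y_{i,A}$ of these blocks therefore sum to at most $1$, and \eqref{eq:gain} gives $a\cdot\lambda\leq|a|+\Delta(a)$.

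If $\Delta(a)=0$, equality holds for $\lambda=\one_{[k]}$. Otherwise, let $i\in A$ attain $\Delta(a)$. Then $a_i>0$, so $i\in[k]$. Serve object $i$ at rate $1$ from each of $\{i\}$ and $A\setminus\{i\}$, and serve every object outside $A$ at rate $1$ from its own node. The weighted sum is $|a|+2a_i-a(A)=|a|+\Delta(a)$.
\end{proof}

\begin{corollary}\label{cor:subset}
For every $I\subseteq[k]$ with $|I|\geq2$,
\[
\max_{\lambda\in\Lambda}\ \sum_{i\in I}\lambda_i=
\begin{cases}
|I|+1,&\text{if }v_i\notin\operatorname{span}\{v_j:j\in I\setminus\{i\}\}\text{ for some }i\in I,\\
|I|,&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $\Delta(\one_I)=1$ if some block meets $I$ in exactly one node, and $\Delta(\one_I)=0$ otherwise. A block with $A\cap I=\{i\}$ exists exactly when $v_i$ is outside the span of the other columns indexed by $I$.
\end{proof}

\begin{example}
In $\Ham(4,2)$, let $I$ consist of the information nodes with columns $1100$, $0110$, $1010$, $0011$ and $1111$. These columns sum to $1100$, so \cite[Theorem 6]{CB} gives the maximum total rate as $6$. However, $1100=0110+1010=0011+1111$, so each column is in the span of the others. The maximum is $5$.
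\end{example}

\subsection{An exact description of the region}

\begin{definition}
A vector $w\in\R^n_{\geq0}$ is \emph{balanced} if $2w_j\leq w(A)$ for every block $A$ and every $j\in A$.
\end{definition}

Balanced vectors play the part of metrics in the theorem of Iri \cite{iri} and Onaga and Kakusho \cite{onaga}, and the usual argument for that theorem applies.

\begin{theorem}\label{thm:exact}
A demand vector $\lambda\geq0$ belongs to $\Lambda$ if and only if $w\cdot\lambda\leq|w|$ for every balanced vector $w$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:weighted}, since $\Delta(w)=0$. For $u\in\R^n_{\geq0}$, let $d_i(u)$ be the least value of $u(R)$ over the recovery sets $R$ for $i$. If $\lambda\notin\Lambda$, then Farkas' lemma gives $u\geq0$ with $\sum_i\lambda_id_i(u)>|u|$. Among the vectors $w\geq0$ with $d_i(w)\geq d_i(u)$ for all $i\in[k]$, choose one that minimizes $|w|$. Since $w_i\geq d_i(w)$, we have $w\cdot\lambda>|u|\geq|w|$.

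Suppose that $w_j>w(A\setminus\{j\})$ for some block $A\ni j$. Lower $w_j$ to $w(A\setminus\{j\})$, and call the result $w'$. If a recovery set $R$ for $i$ contains $j$, then $(R\cup A)\setminus\{j\}$ also recovers $i$. Hence $w'(R)\geq w((R\cup A)\setminus\{j\})\geq d_i(w)$. Thus no $d_i$ decreases, contrary to the choice of $w$. So $w$ is balanced.
\end{proof}

For the two shortest binary codes under consideration, the description can be made explicit. In the next theorem we identify each node with its column in $\F_2^r$, so that nodes can be added. The proof uses one published result \cite{seymour,barahona}: for a graph with no $K_5$ minor, the cone generated by the incidence vectors of its cuts is defined by $\xi_e\geq0$ for all edges $e$ and $\xi_e\leq\xi(C\setminus\{e\})$ for all cycles $C$ and all $e\in C$. We need this only for subgraphs of $K_4$.

\begin{theorem}\label{thm:small}
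The SRR of systematic $\Ham(3,2)$ is defined by $\lambda\geq0$ and
\begin{equation}\label{eq:Z}
\lambda(S)\leq|S|\qquad\text{for every set $S$ of nodes with sum zero.}
\end{equation}
The SRR of systematic $\Ham(4,2)$ is defined by $\lambda\geq0$, \eqref{eq:Z}, and the following inequalities for every block $A$:
\begin{align}
\lambda(A)+2\lambda_i&\leq10&&(i\in A),\label{eq:F1}\\
\lambda(A)+\lambda_i-\lambda_{i+j}+3\lambda_j&\leq11&&(i\in A,\ j\notin A),\label{eq:F2}\\
\lambda(A)+\lambda_i+\lambda_j+\lambda_l-\lambda_{i+j+l}&\leq10&&(i,j,l\in A\text{ distinct}).\label{eq:F3}
\end{align}
\end{theorem}

\begin{proof}
Each inequality has the form $w\cdot\lambda\leq|w|$, and we first check that $w$ is balanced. For \eqref{eq:Z}, this holds because a block meets a zero-sum set in an even number of nodes. Now let $r=4$, and let $A'$ be any block. It contains at least four of the eight nodes of $A$.
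\begin{itemize}
\item In \eqref{eq:F1}, we have $w(A')\geq4$, and $w(A')\geq6$ if $i\in A'$.
\item In \eqref{eq:F2}, the block $A$ splits into four pairs $\{v,v+j\}$, each of weight $2$. If $j\in A'$, then $A'$ contains one node of each pair, so $w(A')\geq3+3$. Otherwise $A'$ contains at least two pairs, so $w(A')\geq4$.
\item In \eqref{eq:F3}, if $A'$ contains the node $i+j+l$ of weight $0$, then it also contains one of the nodes $i,j,l$ of weight $2$. Hence $w(A')\geq4$ in all cases.
\end{itemize}
So all the inequalities are valid.

Conversely, let $r=4$ and let $\lambda\geq0$ satisfy \eqref{eq:Z}--\eqref{eq:F3}. By \eqref{eq:Z}, the set $D$ is linearly independent. We may assume that $m=|D|\geq1$. Choose coordinates $(p,z)\in\F_2^m\times\F_2^{4-m}$ in which $D=\{(e_i,0):i\in[m]\}$, and write $x_i$ for the excess at $(e_i,0)$. The blocks that meet $D$ exactly in $(e_i,0)$ are the sets $\{p_i+u\cdot z=1\}$ with $u\in\F_2^{4-m}$. By Lemma~\ref{lem:water} and Farkas' lemma, it suffices to show that
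\begin{equation}\label{eq:goal}
\sum_{i=1}^md_ix_i\leq w\cdot c,\qquad\text{where } d_i=\min_u w(\{p_i+u\cdot z=1\}),
\end{equation}
for every $w\geq0$ that vanishes on $D$.

Given $w$, replace each coordinate $p_i$ by a suitable $p_i+u_i\cdot z$, so that all the minima occur at $u=0$. Put $\sigma_i(z)=\sum_p(-1)^{p_i}w(p,z)$ for $z\neq0$. Then $w$ lies in the cone $\mathcal K$ of nonnegative vectors that vanish on $D$ and satisfy
\begin{equation}\label{eq:K}
\sum_{z:\,u\cdot z=1}\sigma_i(z)\geq0\qquad(i\in[m],\ u\neq0).
\end{equation}
On $\mathcal K$ we have $d_i=w(\{p_i=1\})$, so \eqref{eq:goal} is linear in $w$. We may therefore assume that $w$ spans an extreme ray of $\mathcal K$. If $\hat w$ is obtained from $w$ by placing the weights $d_i$ on $D$, then \eqref{eq:goal} reads $\hat w\cdot\lambda\leq|\hat w|$.

The inequality is trivial if all $d_i$ vanish. Call $w$ \emph{elementary} if it is a multiple of $\one_T$, where the $z$-parts of the nodes of $T$ sum to zero and each $p_i$ equals $1$ on at most one node of $T$. In that case $\hat w$ is a multiple of the indicator of a zero-sum set, and \eqref{eq:Z} applies.

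If $w(p,0)>0$ for some $p$, then by extremality $w$ is supported on that node and is elementary. This settles $m=4$. Next, suppose that $w$ is positive at both $(p,z)$ and $(p+(1,\ldots,1),z)$. The indicator of this pair contributes zero to every $\sigma_i$, so $w$ is a multiple of it and is again elementary. From now on we exclude these two situations.

\textbf{Case 1: $m=3$.} Here $z=1$ on the support of $w$, and \eqref{eq:K} consists of three inequalities. Form the matrix $((-1)^{p_i})$ with a row for each tight inequality and a column for each node of the support. By extremality, its kernel is spanned by $w$.

If the support has one node, then \eqref{eq:K} gives $p=0$, and all $d_i$ vanish. If it has two, then their weights are equal, and \eqref{eq:K} shows that $w$ is elementary. Otherwise the columns are pairwise non-proportional, which requires three rows. Up to sign, the vectors in $\{\pm1\}^3$ are the four with an even number of negative entries. Any three of these are independent, and the four sum to zero. Hence, after scaling, $w$ is the indicator of $\{(p,1):p_1+p_2+p_3=b\}$ for some $b\in\F_2$. Then all $d_i$ equal $2$, and \eqref{eq:goal} is \eqref{eq:F3} for $A=\{p_1+p_2+p_3+(1+b)z=1\}$ and the three nodes of $D$.

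\textbf{Case 2: $m=2$.} There are three nonzero values of $z$, and \eqref{eq:K} says that $\sigma_i(z)+\sigma_i(z')\geq0$ for $z\neq z'$. Since $w(p,z)$ and $w(p+(1,1),z)$ are not both positive,
\begin{equation}\label{eq:wsigma}
w(p,z)=\tfrac12\bigl((-1)^{p_1}\sigma_1(z)+(-1)^{p_2}\sigma_2(z)\bigr)^+.
\end{equation}
Conversely, \eqref{eq:wsigma} turns any array $\sigma$ satisfying \eqref{eq:K} into a member of $\mathcal K$ with that array.

For $t>0$, replace each entry of $\sigma$ by its sign if its absolute value exceeds $t$, and by $0$ otherwise. This operation is odd and nondecreasing. It therefore preserves \eqref{eq:K} and the weak sign of each expression in \eqref{eq:wsigma}. The resulting vectors $w^t\in\mathcal K$ take finitely many values and satisfy $w=\int_0^\infty w^t\,dt$. By extremality, we may assume that all entries of $\sigma$ lie in $\{0,\pm1\}$.

If no entry is negative, then the part of $w$ at each $z$ lies in $\mathcal K$, so only one $z$ occurs. By \eqref{eq:wsigma}, either $d_1=d_2=0$ or $w$ is elementary. Otherwise, by symmetry, $\sigma_1$ equals $-1$ at some $z_1$ and $1$ at the other two values. If $\sigma_2$ has no zero entry, then $w$ is elementary, with one node for each $z$.

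If $\sigma_2$ has a zero entry, then it has no negative entry. For our fixed $\sigma_1$, formula \eqref{eq:wsigma} is affine in $\sigma_2\in[-1,1]^3$. Now $(0,1,1)$ is the midpoint of $(1,1,1)$ and $(-1,1,1)$, and $(0,0,1)$ is the midpoint of $(1,-1,1)$ and $(-1,1,1)$. Extremality thus forces $\sigma_2=0$. Then $2w$ is the indicator of six nodes, with $2d_1=2$ and $2d_2=3$. So \eqref{eq:goal} is \eqref{eq:F2} for $i=(e_1,0)$, $j=(e_2,0)$ and $A=\{p_1+u\cdot z=1\}$, where $u\neq0$ and $u\cdot z_1=0$.

\textbf{Case 3: $m=1$.} Write $\sigma=\sigma_1$, so that $w(0,z)=\sigma(z)^+$ and $w(1,z)=(-\sigma(z))^+$. Let $E$ be the support of $\sigma$, and let $b(u)$ be the sum in \eqref{eq:K}. By extremality, $\sigma$ is, up to scaling, the only vector supported in $E$ that satisfies the tight equations $b(u)=0$.

If $|E|=7$, then $b(u)$ vanishes for all but one nonzero $u$. The identity $\sum_ub(u)(-1)^{u\cdot z}=-4\sigma(z)$ then gives $\sigma(z)=-(-1)^{u\cdot z}$ for that $u$, after scaling. Hence $d_1=3$, and \eqref{eq:goal} is \eqref{eq:F1} for $A=\{p_1+u\cdot z=1\}$.

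If $|E|\leq6$, choose the basis of $\F_2^3$ so that $111\notin E$. Identify $e_s$ with the edge $0s$ and $e_s+e_t$ with the edge $st$ of the complete graph on $\{0,1,2,3\}$. The sets $\{z\in E:u\cdot z=1\}$ become the cuts of the graph $E$, and $\sigma\cdot\xi\geq0$ defines a facet of its cut cone, which is full-dimensional. By the result quoted above, after scaling, $\sigma$ is either a unit vector or is supported on a cycle, with one entry $-1$ and the others $1$. In the first case $d_1=0$, and in the second $w$ is elementary.

This proves the theorem for $r=4$. For $r=3$, the same reduction applies with $z$ confined to a hyperplane of $\F_2^{4-m}$, so the relevant cone is a face of $\mathcal K$. The rays that required \eqref{eq:F1}--\eqref{eq:F3} use every nonzero $z$, so they are not on this face. Hence \eqref{eq:Z} suffices.
\end{proof}

\begin{remark}
The columns in the supports of \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} form the matroids $AG(3,2)$, $S_8$ and $F_7^*$. Their duals are known obstructions to the cut condition for flows \cite{seymour}; see also \cite{marcus} for conditions beyond the cut condition. Theorem~\ref{thm:small} shows that, together with \eqref{eq:Z}, these three weightings suffice for the $[15,11]$ code.
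\end{remark}

\subsection{The accuracy of the subset bounds}

Let
\[
Q=\{\lambda\in\R^k_{\geq0}:\lambda(I)\leq h(\one_I)\text{ for all }I\subseteq[k]\},\qquad
\rho(r,q)=\min\{\alpha\geq1:Q\subseteq\alpha\Lambda\}.
\]
The constants $h(\one_I)$ are given by Lemma~\ref{lem:rec} and Corollary~\ref{cor:subset}. Any system of valid subset bounds, including that of \cite[Theorem 7]{CB}, defines a region containing $Q$. Since $h(\one_I)$ is nondecreasing in $I$, membership of $\lambda$ in $Q$ need only be checked on subsets of the support of $\lambda$.

We estimate $\rho(r,q)$ through three lemmas. The first uses only pairs and triples of objects.

\begin{lemma}\label{lem:triple}
Every balanced $w$ satisfies $w_j\leq\beta|w|$ for all $j$. If $\lambda\geq0$ and $\lambda(I)\leq|I|+1$ for all $I\subseteq[k]$ of size $2$ or $3$, then $\lambda\in\alpha_q\Lambda$.
\end{lemma}

\begin{proof}
Averaging $w_j\leq w(A\setminus\{j\})$ over the blocks $A\ni j$ gives $w_j\leq\theta(|w|-w_j)$, which is the first assertion. Now order the objects so that $\lambda_1\geq\lambda_2\geq\cdots$. For balanced $w$ with $|w|=1$,
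\begin{align*}
w\cdot\lambda&\leq\beta(\lambda_1+\lambda_2)+(1-2\beta)\lambda_3\\
&=(3\beta-1)(\lambda_1+\lambda_2)+(1-2\beta)(\lambda_1+\lambda_2+\lambda_3)\leq3(3\beta-1)+4(1-2\beta)=\alpha_q.
\end{align*}
Theorem~\ref{thm:exact} completes the proof.
\end{proof}

The second lemma constructs demands that are far from $\Lambda$, although their restrictions to small sets can be served. It uses the fact that a short random list of vectors is spread almost evenly with respect to all hyperplanes, as in the construction of random Cayley expanders \cite{alon}.

\begin{lemma}\label{lem:random}
Let $r$ be sufficiently large, let $r/(n-1)\leq\eta\leq1/4$, and put $m=\lceil\eta^{-2}r\ln q\rceil$. Let $L\in[m]$ satisfy $(3qm/L)^L\leq q^{r/2}$. Fix $i\in[k]$, draw $j_1,\ldots,j_m$ independently and uniformly from $[k]\setminus\{i\}$, and let $J$ be the set of nodes drawn. With probability at least $1/2$, both of the following hold.
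\begin{enumerate}
\item The column $v_i$ is not in the span of $L$ or fewer columns indexed by $J$.
\item If $\delta\in[0,1]$, $\alpha\geq1$ and $2e_i+(1-\delta)\one_J\in\alpha\Lambda$, then $\alpha\geq\alpha_q-2\eta-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the first assertion fails, and take a minimal set of $\ell\leq L$ draws whose columns have $v_i$ in their span. The last of these columns lies in the span of $v_i$ and the other $\ell-1$, and this span contains at most $q^\ell$ vectors. The probability of failure is therefore at most
\[
\sum_{\ell=1}^L\binom m\ell\frac{q^\ell}{k-1}\leq\frac{(3qm/L)^L}{k-1}\leq\frac{q^{r/2}}{k-1}=o(1).
\]

A block $A\ni i$ contains $\theta(n-1)$ other nodes, of which at most $r$ are parity nodes. Each draw thus lies in $A$ with probability at least $\theta-\eta$. Put $\theta'=\theta-2\eta\geq0$. By Hoeffding's inequality, except with probability $n\exp(-2m\eta^2)\leq q^{-r}$, every block containing $i$ contains at least $\theta'm$ of the draws.

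Assume this, and suppose that $(2e_i+(1-\delta)\one_J)/\alpha\in\Lambda$. Only node $i$ can be overloaded. Averaging the capacity constraints in \eqref{eq:water} over the draws gives
\[
\theta'\Bigl(\frac2\alpha-1\Bigr)\leq1-\frac{1-\delta}{\alpha},
\]
and this is trivially true if $i$ is not overloaded. Hence $\alpha\geq(1+2\theta')/(1+\theta')-\delta$. The function $(1+2t)/(1+t)$ has derivative at most $1$ for $t\geq0$, so $\alpha\geq\alpha_q-2\eta-\delta$.
\end{proof}

The third lemma limits how quickly $\rho(r,q)$ can approach $\alpha_q$. A demand whose gap is close to $\alpha_q$ yields a Cayley graph on $\F_q^r$ whose balls grow rapidly for many steps. We detect the growth with a difference of two test functions, following the proof of the Alon--Boppana bound in \cite{nilli}.

\begin{lemma}\label{lem:growth}
Let $0<\varepsilon\leq1/(256q)$ and $L=\lfloor1/(64q\varepsilon)\rfloor$. If $\rho(r,q)\geq\alpha_q-\varepsilon$, then $q^r\geq(128q\varepsilon)^{-2L}$.
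\end{lemma}

\begin{proof}
By Theorem~\ref{thm:exact} and compactness, there are $\lambda\in Q$ and a balanced $w$ with $|w|=1$ and $w\cdot\lambda\geq1+\beta-\varepsilon$. We first find an overloaded node whose weight is close to $\beta$.

If $|D|\geq2$, then $\lambda(D)\leq|D|+1$ gives $|x|\leq1$. So if $|x|>1$, then $D$ is a single node $i$. In that case $\lambda_i+\lambda_j\leq3$ gives $c_j\geq|x|-1$ for every $j\neq i$, including the parity nodes. Thus $w\cdot c\geq(1-\beta)(|x|-1)$ in all cases. Since $\beta=\theta(1-\beta)$ and $w\cdot\lambda=1+w\cdot x-w\cdot c$, we obtain
\[
\beta-\varepsilon+w\cdot c\ \leq\ w\cdot x\ \leq\ \beta|x|\ \leq\ \beta+\theta\,w\cdot c.
\]
It follows that
\[
w\cdot c\leq q\varepsilon,\qquad |x|\geq1-3\varepsilon,\qquad \sum_jx_j(\beta-w_j)\leq\varepsilon.
\]
The nodes with $w_j\leq1/4$ have $\beta-w_j\geq1/12$, so their total excess is at most $12\varepsilon$. There are at most three other nodes. Hence some node $i$ has $x_i\geq(1-15\varepsilon)/3\geq1/4$, and then $w_i\geq\beta-4\varepsilon$.

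For this node and every $S\subseteq[n]\setminus\{i\}$,
\begin{equation}\label{eq:far}
v_i\in\operatorname{span}\{v_j:j\in S\}\quad\Longrightarrow\quad c(S)\geq1/4.
\end{equation}
To see this, take $S$ minimal. If it contains a parity node, then $c(S)\geq1$. Otherwise Corollary~\ref{cor:subset} gives $\lambda(S\cup\{i\})\leq|S|+1$, so $c(S)\geq x_i$.

Next, draw a node $j\neq i$ with probability $w_j/(1-w_i)$, and let $Z$ be a uniformly random nonzero multiple of $v_j$. Then $\mathbb E c_j\leq2q\varepsilon$. Since $w$ is balanced, every block $A\ni i$ satisfies
\[
\Pr(j\in A)\geq\frac{w_i}{1-w_i}\geq\theta-16\varepsilon.
\]
Consider the self-adjoint operator $(Tg)(v)=\mathbb E\,g(v+Z)$ on functions on $\F_q^r$, with the inner product given by counting measure. Fix a nontrivial additive character $\psi$ of $\F_q$. As $f$ ranges over the linear forms, the functions $\psi\circ f$ form an orthogonal eigenbasis of $T$, with eigenvalues $1-\Pr(f(v_j)\neq0)/\theta$. If $f(v_i)\neq0$, this eigenvalue is at most $32\varepsilon$.

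Let $S_0=\{l\neq i:c_l\leq4q\varepsilon\}$. By Markov's inequality, $\Pr(j\in S_0)\geq1/2$. Let $B_t$ be the set of linear combinations of at most $t$ columns indexed by $S_0$, with $B_0=\{0\}$. For $0\leq t<L$, put
\[
\varphi=\frac{\one_{B_t}}{\sqrt{|B_t|}}+\frac{\one_{B_{t+1}}}{\sqrt{|B_{t+1}|}},\qquad
\varphi'(v)=\varphi(v+v_i),\qquad g=\varphi-\varphi'.
\]
We have $\|\varphi\|^2\leq4$, and $\|g\|^2\leq8$ because $\varphi,\varphi'\geq0$. The function $g$ is orthogonal to every $\psi\circ f$ with $f(v_i)=0$. Therefore
\begin{equation}\label{eq:ray}
2\langle\varphi,T\varphi\rangle-2\langle\varphi,T\varphi'\rangle=\langle g,Tg\rangle\leq256\varepsilon.
\end{equation}

If $j\in S_0$, then $B_t+Z\subseteq B_{t+1}$. The two cross terms of $\langle\varphi,T\varphi\rangle$ thus give
\[
\langle\varphi,T\varphi\rangle\geq\sqrt{|B_t|/|B_{t+1}|}.
\]
On the other hand, the sum $\sum_v\varphi(v)\varphi(v+Z+v_i)$ is at most $4$. It vanishes unless $v_i$ is in the span of $v_j$ and at most $2L$ columns indexed by $S_0$. By \eqref{eq:far}, this requires $c_j\geq1/4-8Lq\varepsilon\geq1/8$, which has probability at most $16q\varepsilon$. So $\langle\varphi,T\varphi'\rangle\leq64q\varepsilon$, and \eqref{eq:ray} yields
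\[
\sqrt{|B_t|/|B_{t+1}|}\leq128\varepsilon+64q\varepsilon\leq128q\varepsilon.
\]
Multiplying over $t<L$ gives $q^r\geq|B_L|\geq(128q\varepsilon)^{-2L}$.
\end{proof}

\begin{theorem}\label{thm:gap}
For all $q$ and all $r\geq3$, we have $\rho(r,q)\leq\alpha_q$, and $Q=\Lambda$ if and only if $(r,q)=(3,2)$. For fixed $q$ and $r\to\infty$,
\[
\rho(r,q)=\frac{3q-2}{2q-1}-\Theta\Bigl(\frac{\log r}{r}\Bigr).
\]
\end{theorem}

\begin{proof}
The bound $\rho(r,q)\leq\alpha_q$ follows from Lemma~\ref{lem:triple}, and $Q=\Lambda$ for $\Ham(3,2)$ follows from Theorem~\ref{thm:small}.

Let $q\geq3$. The hyperplane of vectors with coordinate sum zero contains no unit vector. Choose a two-dimensional subspace of it. Its $q+1$ nodes are information nodes, and every block contains either none or exactly $q$ of them. Hence the vector $w$ with weight $q-1$ at one of these nodes, say $i$, weight $1$ at the other $q$, and weight $0$ elsewhere is balanced. Give $i$ the demand $2$ and each of the other $q$ nodes the demand $1/2$. This demand vector lies in $Q$ by Corollary~\ref{cor:subset}, but $w\cdot\lambda=2q-2+q/2>2q-1=|w|$.

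Let $q=2$ and $r\geq4$. Let $A$ be the set of eight nodes whose columns are supported on the first four coordinates and have first coordinate $1$. Seven of them are information nodes. Give one of these, say $i$, the demand $5/2$, and give the other six the demand $1/2$. Any three columns indexed by $A$ are independent, and $\lambda(I)\leq2+|I|/2$ for all $I$. So $\lambda\in Q$ by Corollary~\ref{cor:subset}. The coefficient vector of \eqref{eq:F1} remains balanced when extended by zeros, and $\lambda(A)+2\lambda_i=21/2>10$. Thus $Q\neq\Lambda$ in both cases.

For the asymptotic lower bound, apply Lemma~\ref{lem:random} with $\eta=1/r$ and $L=\lfloor r\ln q/(8\ln r)\rfloor$. Its hypotheses hold for large $r$, since $3qm/L\leq r^4$. Take $J$ with both properties, and put $\lambda=2e_i+(1-1/L)\one_J$. Let $I\subseteq J\cup\{i\}$. If $i\notin I$ or $|I|>L+1$, then $\lambda(I)\leq|I|\leq h(\one_I)$. Otherwise, the first property gives $h(\one_I)\geq|I|+1\geq\lambda(I)$. So $\lambda\in Q$, and the second property gives
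\[
\rho(r,q)\geq\alpha_q-\frac2r-\frac1L=\alpha_q-O\Bigl(\frac{\log r}{r}\Bigr).
\]

For the upper bound, take $\varepsilon=\ln r/(64qr\ln q)$ in Lemma~\ref{lem:growth}. Then $(128q\varepsilon)^{-2L}=q^{(2-o(1))r}$, which exceeds $q^r$ for large $r$. Hence $\rho(r,q)<\alpha_q-\varepsilon$.
\end{proof}

\subsection{Counting the inequalities that are needed}

We now allow arbitrary real coefficients. For $\alpha\geq1$, let $N(\alpha)$ be the least number of linear inequalities in $\lambda_1,\ldots,\lambda_k$ that define a polyhedron $P$ with
\[
\Lambda\subseteq P\subseteq\alpha\Lambda.
\]
In particular, $N(1)$ is the number of facets of $\Lambda$. Auxiliary variables are not allowed here; with them, the definition of $\Lambda$ is already a linear program of size polynomial in $n$.

\begin{theorem}\label{thm:count}
Fix $q$ and $\alpha\geq1$. For systematic $\Ham(r,q)$, as $r\to\infty$,
\[
N(\alpha)=
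\begin{cases}
2^{\Theta(n)},&\alpha=1,\\
n^{\Theta(\log n)},&1<\alpha<\alpha_q,\\
n^{\Theta(1)},&\alpha\geq\alpha_q.
\end{cases}
\]
Moreover, $q^{q^{r-3}}\leq N(1)\leq k+n^r4^n$ for all $q$ and all $r\geq3$.
\end{theorem}

\begin{proof}
\textbf{Case 1: $\alpha=1$.} For the lower bound, we exhibit an affine section of $\Lambda$ with many facets. All nodes of the hyperplane of vectors with coordinate sum zero are information nodes. Identify this hyperplane with $\F_q\times\F_q\times\F_q^{r-3}$. Let $i$ be the node of $(1,0,0)$, and write $\lambda_{b,z}$ for the demand at the node of $(b,1,z)$. Let $F$ be the section of $\Lambda$ on which
\[
\lambda_i=2,\qquad \sum_{b\in\F_q}\lambda_{b,z}=1\quad(z\in\F_q^{r-3}),
\]
and all other demands are zero. On this section $D=\{i\}$ and $x_i=1$.

A linear form with $f(1,0,0)=1$ satisfies $f(b,1,z)=b-g(z)$ for an affine function $g:\F_q^{r-3}\to\F_q$, and every affine function arises in this way. The block $A_f$ contains the node of $(b,1,z)$ exactly when $b\neq g(z)$. By Lemma~\ref{lem:water}, a demand of the above form lies in $\Lambda$ exactly when some probability distribution on the affine functions satisfies $\lambda_{b,z}\leq\Pr(g(z)=b)$ for all $b,z$. Summing over $b$ forces equality. So $F$ is affinely isomorphic to the convex hull of the indicator vectors of the graphs of the affine functions.

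Subtract $1/q$ from every coordinate of these vectors. The $q$ functions with a given linear part now give a $(q-1)$-dimensional simplex centered at the origin. Two functions with different linear parts agree at a fraction $1/q$ of the points, so their vectors are orthogonal. We thus have the convex hull of $q^{r-3}$ centered simplices in mutually orthogonal subspaces. Its polar, taken in its linear span, is the product of the polar simplices and has $q^{q^{r-3}}$ vertices. So $F$ has $q^{q^{r-3}}$ facets, and $\Lambda$ has at least as many.

For the upper bound, by Theorem~\ref{thm:exact} it suffices to show that the cone of balanced vectors has at most $n^r4^n$ extreme rays. Let $w$ span such a ray. Choose nodes $b_1,\ldots,b_r$ in turn, each of maximum weight among the nodes whose columns lie outside the span of those already chosen. For a block $A$, let $b(A)$ be the first of these nodes that lies in $A$. All columns indexed by $A$ lie outside the span of the earlier ones, so $b(A)$ has maximum weight in $A$.

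It follows that, for $j\in A$, the equality $2w_j=w(A)$ holds if and only if $2w_{b(A)}=w(A)$ and either $j=b(A)$ or $w$ vanishes on $A\setminus\{j,b(A)\}$. The tight constraints at $w$, and hence the ray, are therefore determined by the sequence $b_1,\ldots,b_r$, the zero set of $w$, and the set of blocks with $2w_{b(A)}=w(A)$. There are at most $n^r2^n2^n$ possibilities.

\textbf{Case 2: $1<\alpha<\alpha_q$.} For the upper bound, we sample from a balanced vector, as in the construction of sparse strategies for matrix games \cite{lipton}. Put $\eta=(\alpha-1)/9$, and let $m$ be the least integer with $(2n+1)\exp(-2m\eta^2)<1$. Define
\[
P=\{\lambda\geq0:a\cdot\lambda\leq h(a)\text{ for all }a\in\mathbb Z^n_{\geq0}\text{ with }|a|=m\}.
\]
This polyhedron contains $\Lambda$, lies in $[0,3]^k$, and is defined by at most $k+n^m=n^{O(\log n)}$ inequalities.

Let $\lambda\in P$, and let $w$ be balanced with $|w|=1$. Draw $m$ nodes independently with distribution $w$, and let $u$ be their empirical distribution. By Hoeffding's inequality and the choice of $m$, there is an outcome with
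\[
u_j\leq w_j+\eta\ \text{ for all nodes }j,\qquad u(A)\geq w(A)-\eta\ \text{ for all blocks }A,\qquad u\cdot\lambda\geq w\cdot\lambda-3\eta.
\]
Then $\Delta(u)\leq3\eta$, so $h(u)\leq1+6\eta$ by Theorem~\ref{thm:weighted}. Since $mu$ is an integer vector with sum $m$, we have $u\cdot\lambda\leq h(u)$. Hence $w\cdot\lambda\leq1+9\eta=\alpha$, and Theorem~\ref{thm:exact} gives $P\subseteq\alpha\Lambda$.

For the lower bound, let $P$ be any polyhedron with $\Lambda\subseteq P\subseteq\alpha\Lambda$. Fix $\eta\in(0,1/4]$ with $(1+\eta)\alpha<\alpha_q-2\eta$. In Lemma~\ref{lem:random} we now have $m=O(r)$, so we may take $L=\lfloor\gamma r\rfloor$ for a sufficiently small constant $\gamma>0$. Call an outcome \emph{good} if it has both properties in that lemma, and put $\lambda^J=2e_i+\one_J$. For a good outcome, $\lambda^J/(1+\eta)$ lies outside $\alpha\Lambda$, so it violates one of the inequalities defining $P$.

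We bound the probability that the outcome is good and a given inequality $a\cdot\lambda\leq b$ is violated. Replace the negative entries of $a$ by zero. The inequality remains valid on $\Lambda$, because $\Lambda$ is closed under setting coordinates to zero, and any violation persists. Since $\one_{[k]}\in\Lambda$, we have $|a|\leq b$. No violation is possible if $a=0$, so we may scale to $b=1$.

Call a node $j$ \emph{heavy} if $a_j>\eta/m$. There are at most $m/\eta$ heavy nodes. Suppose that the outcome is good and that at most $L$ draws are heavy, and let $J_0$ be the set of heavy nodes drawn. By the first property, some block contains $i$ and avoids $J_0$. Hence $2e_i+\one_{J_0}\in\Lambda$, and
\[
a\cdot\lambda^J=a\cdot(2e_i+\one_{J_0})+a(J\setminus J_0)\leq1+\eta.
\]
So a violation at a good outcome requires more than $L$ heavy draws. This has probability at most
\[
2^m\Bigl(\frac{m}{\eta(k-1)}\Bigr)^{L}=n^{-\Omega(\log n)},
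\]
uniformly in $a$. The good outcomes have total probability at least $1/2$, so $P$ requires $n^{\Omega(\log n)}$ inequalities.

\textbf{Case 3: $\alpha\geq\alpha_q$.} Corollary~\ref{cor:subset} and Lemma~\ref{lem:triple} give $N(\alpha)\leq k+\binom k2+\binom k3$. A bounded full-dimensional polyhedron in $\R^k$ needs at least $k+1$ inequalities.
\end{proof}

\section{Conclusion}\label{sec:con}

For systematic Hamming codes with $r\geq3$ and unit capacities, we found the maximum total rate of every set of objects and characterized the whole service rate region by balanced weight vectors. Subset bounds give the region only for the binary $[7,4]$ code, and three further families of inequalities complete the description for the binary $[15,11]$ code. The bounds on pairs and triples always approximate the region within the factor $(3q-2)/(2q-1)$. For fixed $q$ and growing $r$, no smaller constant factor can be reached by all the subset bounds together, or by polynomially many linear inequalities of any kind in the request rates.

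We have not determined the constant in the term $\Theta(\log r/r)$ of Theorem~\ref{thm:gap}, or the constants in the exponents of Theorem~\ref{thm:count}. It would also be interesting to know whether similar thresholds exist for non-systematic generator matrices and for extended Hamming and BCH codes.

\begin{thebibliography}{99}

\bibitem{aktas} M. Akta\c{s}, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 12, 2021.

\bibitem{kazemiC} F. Kazemi, E. Karimi, E. Soljanin, and A. Sprintson, ``A combinatorial view of the service rates of codes problem, its equivalence to fractional matching and its connection with batch codes,'' arXiv:2001.09146, 2020.

\bibitem{kazemiG} F. Kazemi, S. Kurz, and E. Soljanin, ``A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed--Muller codes,'' arXiv:2001.09121, 2020.

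\bibitem{alfarano} G. N. Alfarano, A. B. K{\i}l{\i}\c{c}, A. Ravagnani, and E. Soljanin, ``The service rate region polytope,'' arXiv:2303.04021, 2023.

\bibitem{lyMDS} H. Ly and E. Soljanin, ``Service rate regions of MDS codes \& fractional matchings in quasi-uniform hypergraphs,'' arXiv:2504.17244, 2025.

\bibitem{lyRM} H. Ly, E. Soljanin, and V. Lalitha, ``On the service rate region of Reed--Muller codes,'' arXiv:2501.13105, 2025.

\bibitem{yu} C. Yu, L. Sun, and Y. Zhang, ``New results towards the characterization of service rate region of Reed--Muller codes,'' arXiv:2608.00810, 2026.

\bibitem{lyD} H. Ly and E. Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983, 2025.

\bibitem{CB} P. Choudhary and M. Bhaintwal, ``The service rate region of Hamming codes,'' arXiv:2509.22898, 2025.

\bibitem{CYB} P. Choudhary, M. Yadav, and M. Bhaintwal, ``Maximal achievable service rates of some classes of linear codes,'' arXiv:2608.05657, 2026.

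\bibitem{YCB} M. Yadav, P. Choudhary, and M. Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.

\bibitem{seymour} P. D. Seymour, ``Matroids and multicommodity flows,'' \emph{European J. Combin.}, vol. 2, pp. 257--290, 1981.

\bibitem{iri} M. Iri, ``On an extension of the maximum-flow minimum-cut theorem to multicommodity flows,'' \emph{J. Oper. Res. Soc. Japan}, vol. 13, pp. 129--135, 1971.

\bibitem{onaga} K. Onaga and O. Kakusho, ``On feasibility conditions of multicommodity flows in networks,'' \emph{IEEE Trans. Circuit Theory}, vol. 18, pp. 425--429, 1971.

\bibitem{marcus} K. Marcus and A. Seb\H{o}, ``Integer multiflows and metric packings beyond the cut condition,'' \emph{Discrete Math.}, vol. 239, pp. 13--31, 2001.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

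\bibitem{barahona} F. Barahona and A. R. Mahjoub, ``On the cut polytope,'' \emph{Math. Programming}, vol. 36, pp. 157--173, 1986.

\bibitem{alon} N. Alon and Y. Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Structures Algorithms}, vol. 5, pp. 271--284, 1994.

\bibitem{nilli} A. Nilli, ``On the second eigenvalue of a graph,'' \emph{Discrete Math.}, vol. 91, pp. 207--210, 1991.

\bibitem{lipton} R. J. Lipton and N. E. Young, ``Simple strategies for large zero-sum games with applications to complexity theory,'' in \emph{Proc. 26th ACM Symp. Theory of Computing}, 1994, pp. 734--740.

\end{thebibliography}

\end{document}
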